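# $L^\gamma$-cuts for Semi-Supervised Learning: an approximability threshold at $\gamma=2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Powers $L^\gamma$ of a graph Laplacian define signed graphs in which a class can have a far smaller Cheeger ratio than in the original graph. We determine, for every $\gamma$, how well such classes can be found in polynomial time when they are balanced or partly labeled. For $\gamma\le2$, a deterministic algorithm comes within a polylogarithmic factor of the optimum on every weighted graph. For $\gamma>2$, the best achievable factor on unweighted graphs with $n$ nodes is $n^{\gamma-2\pm o(1)}$ unless P = NP, and on weighted graphs even the factor $2^n$ is NP-hard. The algorithm iterates maximum flows and reweights the edges that carry information about where a flow path goes. At $\gamma=2$, it improves the approximation factor for the minimum $\ell_2$ $s$–$t$ cut from $\tilde O(n^{1/4})$ to $O(\log^2n)$.

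## 1 Introduction

### 1.1 Context

Graph-based semi-supervised learning looks for a set of nodes that agrees with some labels and is weakly attached to the rest of the graph. Two standard tools are PageRank followed by a sweep-cut [2] and minimum cuts [3].

Laplacian powers were introduced as regularizers in [4]. Bautista, Abry and Gonçalves [1] proposed to read $L^\gamma$ as the Laplacian of a new, signed graph. They extended the Cheeger ratio to this graph and showed that it controls the leakage of their $L^\gamma$-PageRank. They also showed that the gain can be large: in the dense Planted Partition, a ratio $h$ at $\gamma=1$ becomes $2h^2$ at $\gamma=2$.

Their approach rests on the expectation that a set of small generalized Cheeger ratio can be retrieved. However, their sweep-cut analysis assumes a sharp drop in the scores, and it does not compare the output with the best set. This leaves a basic question. If a class has a small ratio in the $L^\gamma$-graph, can an efficient algorithm find a set with a comparable ratio?

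### 1.2 Related works

For $\gamma\le1$, the $L^\gamma$-graph has nonnegative weights [5], and classical partitioning algorithms apply [6, 7, 8]. For $\gamma>1$, negative edges appear and these algorithms no longer apply. The signed Cheeger constants of [9] measure a different quantity, in which edges of opposite signs do not cancel.

The closest results concern $\gamma=2$. The cut value is then the sum, over the nodes, of the squared weight of the cut edges at each node. This is one of the local objectives studied in [10, 11, 12]. To our knowledge, the best published guarantee for it on general graphs is polynomial in $n$ and is due to Kalhan, Makarychev and Zhou [12]. For related non-submodular hypergraph cuts, Bengali and Veldt [13] study approximation by a fixed submodular surrogate.

For $\gamma>2$, we know of no earlier result on approximability. Our reduction uses two-valued eigenvectors and equitable partitions, for which some exact decision problems are known to be NP-complete [14, 15].

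### 1.3 Goals, contributions and outline

We answer the question above for three classification tasks: two labeled classes, one labeled class, and balanced classes. The approximation factors are as follows.

| Exponent | Graphs | Achieved in polynomial time | NP-hard |
|---|---|---|---|
| $\gamma\le2$ | weighted | $O(\log^5n)$ | |
| $\gamma>2$ | unweighted | $O(n^{\gamma-2}\log^5n)$ | $n^{\gamma-2-\epsilon}$, for every $\epsilon>0$ |
| $\gamma>2$ | weighted | | $2^n$ |

Negative edges appear as soon as $\gamma>1$, but polynomial inapproximability begins only beyond $\gamma=2$.

The main new ingredient is an inequality on flows, Lemma 3. From a single flow, it produces edge weights that correlate with every cut separating the ends of that flow.

We combine it with several known ideas:

- repeated minimum cuts for changing linear upper bounds, as in [16];
- a logarithmic potential from online learning [17];
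- the telescoping of entropy along a random walk [18, 19];
- the round-or-cut scheme [20] and region growing [6].

Section 2 fixes the notation and the tasks. Section 3 presents the algorithm and its guarantees. Section 4 gives the matching lower bound and discusses the choice of $\gamma$. All proofs are in Appendix A.

## 2 State of the art

### 2.1 Preliminaries

Let $G$ be a connected undirected graph on a set $V$ of $n\ge3$ nodes, with nonnegative rational weights $W$. Write $D$ for its degree matrix, $D_{\max}$ for its largest degree, and $L=D-W$. We put $\ell=\lceil\log_2n\rceil$. The exponent $\gamma>0$ is a fixed rational number.

For $S\subseteq V$, let $\delta_S(u,v)$ be $1$ if exactly one of $u,v$ lies in $S$, and $0$ otherwise. For a distribution $\pi$ on $V\times V$ and a function $d$ on pairs, write $\pi(d)=\sum_{u,v}\pi(u,v)d(u,v)$. For a vector $f$ and a set $X$ of indices, $f(X)$ is the sum of the entries indexed by $X$.

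Following [1], write $L^\gamma=D_\gamma-W_\gamma$, where $D_\gamma$ is the diagonal part of $L^\gamma$. The cut value, volume and generalized Cheeger ratio of a nonempty proper subset $S$ are
$$C_\gamma(S)=\mathbb 1_S^TL^\gamma\mathbb 1_S,\qquad vol_\gamma(S)=\sum_{u\in S}[D_\gamma]_{uu},\qquad h_S^{(\gamma)}=\frac{C_\gamma(S)}{\min\{vol_\gamma(S),vol_\gamma(S^c)\}}.$$
Let $\nu(S)=vol_\gamma(S)/vol_\gamma(V)$. We call $S$ *$\beta$-balanced* if $\beta\le\nu(S)\le1-\beta$.

### 2.2 Classification as a cut problem

The labels are two disjoint sets $A,B\subseteq V$. A set $S$ is *consistent* if $A\subseteq S\subseteq V\setminus B$. Fix a rational $\beta\in(0,1/2)$. Implicit constants may depend on $\beta$ and $\gamma$.

**Definition 1.** An algorithm has *ratio $\rho$* for one of the following tasks if it returns a nonempty proper subset $\hat S$ as specified, whenever at least one admissible comparison set $S$ exists.

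- **(P1) Two labeled classes.** Both $A$ and $B$ are nonempty. The set $\hat S$ is consistent, and $C_\gamma(\hat S)\le\rho\,C_\gamma(S)$ for every consistent $S$.
- **(P2) One labeled class.** Here $A\ne\emptyset$ and $B=\emptyset$. The set $\hat S$ contains $A$, and $h^{(\gamma)}_{\hat S}\le\rho\,h^{(\gamma)}_S$ for every $S\supseteq A$ with $\nu(S)\le1/2$ and $\nu(A)\ge\beta\nu(S)$.
- **(P3) Balanced classes.** The sets $A$ and $B$ are arbitrary and may be empty. The set $\hat S$ is consistent and $\beta/9$-balanced, and $h^{(\gamma)}_{\hat S}\le\rho\,h^{(\gamma)}_S$ for every consistent $\beta$-balanced $S$.

In (P2), the class may be arbitrarily small, and a fixed share of its volume is labeled. In (P3), the loss of a constant factor in the balance is the usual convention for balanced separators [6, 7].

For $\gamma\le1$, task (P1) is an ordinary minimum cut. For $\gamma=2$, minimizing $\sqrt{C_2}$ in (P1) is the minimum $\ell_2$ $s$–$t$ cut problem. For that problem, [12] gives a randomized $O(n^{1/4}\log^{3/4}n)$-approximation and shows that the natural convex relaxation has integrality gap $\Omega(n^{1/4})$.

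## 3 Finding cuts in the $L^\gamma$-graphs

### 3.1 Removing the signs

For a symmetric nonnegative matrix $w$ with zero diagonal, define
$$c_u(S)=\sum_vw_{uv}\delta_S(u,v),\qquad Q_w(S)=\sum_uc_u(S)^2.$$

**Lemma 1.** *Let $S$ be a nonempty proper subset of $V$.*

1. *If $\gamma\le2$, then $w=W_{\gamma/2}$ is nonnegative and $C_\gamma(S)=Q_w(S)$.*
2. *If $\gamma\ge2$, then*
$$C_2(S)\left(\frac{C_2(S)}{C_1(S)}\right)^{\gamma-2}\le C_\gamma(S)\le(2D_{\max})^{\gamma-2}C_2(S).$$
*On an unweighted graph, the left side is at least $C_2(S)$.*
3. *The entries of $\nu$, and those of $W_{\gamma/2}$ when $\gamma\le2$, can be computed to any fixed relative accuracy in polynomial time.*

See Appendix A.1 for the proof.

For $\gamma=2$, the identity in part 1 already appears in [1]. It trades the signs for a nonlinear objective. From now on, $w$ is rational with connected support, and $Q=Q_w$.

Suppose that each node $u$ spreads a unit budget over its edges, so that $q_{uv}>0$ and $\sum_vq_{uv}\le1$. The Cauchy–Schwarz inequality gives
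$$Q(S)\le\sum_u\sum_{v\ne u}\frac{w_{uv}^2}{q_{uv}}\,\delta_S(u,v).\tag{1}$$
The right side is an ordinary cut function. The bound is accurate when each node spends its budget on the edges that $S$ cuts, in proportion to their weights. Those edges are unknown, and we use a flow to locate them.

### 3.2 The informative edges of a flow

Let $A$ and $B$ be disjoint and nonempty. A *unit flow* consists of an acyclic set $E$ of arcs with values $f_e>0$, subject to three conditions:

- no arc enters $A$ or leaves $B$;
- flow is conserved outside $A\cup B$;
- the total flow leaving $A$ is $1$.

Each arc is assigned to one of its two endpoints, called its *owner*. Let $E_u$ be the set of arcs owned by $u$. Let $\phi_u$ be the larger of the inflow and the outflow at $u$. Nodes with $\phi_u=0$ are ignored.

The *random path* of $f$ starts at $a\in A$ with probability $\phi_a$. It moves from $u$ to $v$ with probability $f_{uv}/\phi_u$ and stops in $B$. It visits $u$ with probability $\phi_u$ and uses $e$ with probability $f_e$. Let $\pi_f$ be the law of its two ends.

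Now take rates $\tau_u\in(0,1]$, equal to $1$ on $A\cup B$. Make each node $u$ a *landmark* with probability $\tau_u$, independently of the other nodes and of the path. Consecutive landmarks on the path delimit its *segments*.

Let $H_v$ be the law of the first landmark met by the walk started at $v$, counting $v$ itself. For $u\notin B$, let $H_u^+$ be the same law when the starting node $u$ is not counted. Then $H_v=\mathbb 1_{\{v\}}$ for $v\in B$, and for $u\notin B$,
$$H_u^+=\sum_v\frac{f_{uv}}{\phi_u}H_v,\qquad H_u=\tau_u\mathbb 1_{\{u\}}+(1-\tau_u)H_u^+.\tag{2}$$

**Definition 2.** Suppose that the path traverses an arc $e=(u,v)$ owned by its tail $u$, in a segment that ends at $b$. The traversal is *informative* if $H_v(b)>4H_u^+(b)$. For an arc owned by its head, the same definition is applied to the reversed flow and the reversed path. We write $g_e$ for the probability that the path makes an informative traversal of $e$.

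For an arc owned by its tail, this reads
$$g_e=f_e\sum_bH_v(b)\,\mathbb 1\big[H_v(b)>4H_u^+(b)\big].$$
Hence (2) lets us compute $g$ exactly in polynomial time.

**Lemma 2.** *For every choice of rates, $g(E)\le4\ell\sum_u\tau_u\phi_u$.*

See Appendix A.2 for the proof.

On average, a segment therefore has only $O(\log n)$ informative steps, however long it is. Algorithm 1 uses this fact to thin out the landmarks, and it records the informative edges at each scale.

> **Algorithm 1: budgets from a flow**
>
> **Input:** a unit flow $f$ with owners.
>
> 1. Set $J=2\ell$ and $\tau^0\equiv1$. For $e\in E_u$, set $p^*_e=f_e/(2\phi_u)$.
> 2. For $j=0,\dots,J-1$, compute $g^j$ from the rates $\tau^j$, and treat each node $u$ as follows.
>    - If $u\notin A\cup B$ and $g^j(E_u)\le16\ell\,\tau_u^j\phi_u$, set $\tau_u^{j+1}=\tau_u^j/2$ and $p_e^j=g_e^j/(16\ell\,\tau_u^j\phi_u)$ for $e\in E_u$.
>    - Otherwise, set $\tau_u^{j+1}=\tau_u^j$ and $p_e^j=0$ for $e\in E_u$.
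>
> **Output:** $p=\frac1{J+1}\big(p^*+\sum_{j<J}p^j\big)$.

**Lemma 3.** *The output satisfies $p(E_u)\le1$ for every $u$. For $S\subseteq V$, let $X(u)$ be the set of arcs of $E_u$ with exactly one endpoint in $S$, and put*
$$\Psi(S)=\sum_u\Big(\sum_{e\in X(u)}\sqrt{f_ep_e}\Big)^2.$$
*Then, for every $S\subseteq V$ and every $0<\eta\le1/(48\ell^2)$,*
$$\pi_f(\delta_S)\le16\eta+\frac{384\,\ell^2}{\eta}\,\Psi(S).$$

See Appendix A.3 for the proof.

The vector $p$ does not depend on $S$. Even so, every consistent set has $\Psi(S)=\Omega(\log^{-4}n)$, whatever the degrees and the lengths of the flow paths.

### 3.3 The reweighted minimum cut method

We alternate between minimizing the bound (1), up to a factor $2$, and moving the budgets toward the output of Algorithm 1.

> **Algorithm 2: reweighted minimum cuts**
>
> **Input:** $w$ and disjoint nonempty sets $A,B$.
>
> Set $T=4n\ell$ and $q^1_{uv}=1/n$ for $u\ne v$. For $t=1,\dots,T$:
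>
> 1. Give each pair $\{u,v\}$ the capacity $2w_{uv}^2/\min\{q^t_{uv},q^t_{vu}\}$. Its owner is an endpoint $u$ for which $q^t_{uv}$ attains the minimum.
> 2. Compute a minimum cut $S_t$ and an acyclic maximum flow from $A$ to $B$. Divide the flow by its value $F_t$ to obtain a unit flow $f^t$.
> 3. Run Algorithm 1 on $f^t$. Set $P^t_{uv}=p_e$ if an arc $e$ joins $u$ and $v$ and is owned by $u$. Set $P^t_{uv}=0$ otherwise.
> 4. For $u\ne v$, set
> $$\tilde P^t_{uv}=\frac{\lfloor nP^t_{uv}\rfloor+1}{2n},\qquad q^{t+1}_{uv}=\Big(1-\frac1{2n}\Big)q^t_{uv}+\frac1{2n}\tilde P^t_{uv}.$$
>
> **Output:** a set $\hat S$ minimizing $Q$ among the $S_t$, and the distribution $\pi=\frac1T\sum_t\pi_{f^t}$.

**Theorem 1.** *Algorithm 2 is deterministic and runs in polynomial time. It returns a consistent set $\hat S$ and a distribution $\pi$ on $A\times B$. For every $S\subseteq V$ with $s=\pi(\delta_S)>0$,*
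$$Q(\hat S)\le10^6\max\Big\{\frac{\ell^4}{s},\frac{\ell^2}{s^2}\Big\}\,Q(S).$$

See Appendix A.4 for the proof.

Every consistent set has $s=1$, so $\hat S$ is optimal within a factor $O(\log^4n)$. Taking $w=W$ and square roots gives the $O(\log^2n)$-approximation for the minimum $\ell_2$ $s$–$t$ cut.

### 3.4 From cut values to Cheeger ratios

Theorem 1 also bounds the cost of sets that separate only some of the pairs drawn from $\pi$. This lets us try artificial labels. If they lead to an expensive cut, then $\pi$ gives a linear inequality that every cheap set satisfies.

**Lemma 4.** *Let $\mathcal K$ be a nonempty polytope of pseudometrics $d:V\times V\to[0,1]$, given by a list of rational inequalities, and let $\Delta\in(0,1]$ be rational. Suppose that a polynomial-time procedure maps each rational $d\in\mathcal K$ to nonempty sets $A_d,B_d$ with $d\ge\Delta$ on $A_d\times B_d$.*

*Then, in time polynomial in the input size and $1/\Delta$, one can find $d\in\mathcal K$ and a set $\hat S$ with $A_d\subseteq\hat S\subseteq V\setminus B_d$ such that*
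$$Q(\hat S)\le4\cdot10^6\max\Big\{\frac{\ell^4}{\Delta},\frac{\ell^2}{\Delta^2}\Big\}\,Q(S)\qquad\text{whenever }\delta_S\in\mathcal K.$$

See Appendix A.5 for the proof. Suitable choices of $\mathcal K$ give our main algorithmic result.

**Theorem 2.** *There are deterministic polynomial-time algorithms with the following ratios.*

1. *For $0<\gamma\le2$, on all weighted graphs: $O(\log^4n)$ for (P1) and (P2), and $O(\log^5n)$ for (P3).*
2. *For $\gamma>2$, on unweighted graphs: the same ratios multiplied by $D_{\max}^{\gamma-2}\le n^{\gamma-2}$.*

See Appendix A.6 for the proof.

## 4 Beyond $\gamma=2$

### 4.1 A matching lower bound

For $\gamma>2$, the algorithm of Theorem 2 simply replaces $C_\gamma$ by $C_2$. We now show that its loss is unavoidable.

The reason is visible in the identity $C_\gamma(S)=z^TL^{\gamma-2}z$, where $z=L\mathbb 1_S$. When $\gamma>2$, a small value forces $z$ to be nearly constant on dense parts of the graph. This can impose linear equations on $\mathbb 1_S$.

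**Theorem 3.** *Fix $\gamma>2$ and $\epsilon>0$. Unless P = NP, no polynomial-time algorithm for (P1), (P2) or (P3) has ratio $n^{\gamma-2-\epsilon}$ on unweighted graphs, or ratio $2^n$ on weighted graphs. The same holds for minimizing $h_S^{(\gamma)}$ over all nonempty proper subsets.*

See Appendix A.7 for the proof. Theorems 2 and 3 together give the exact exponent.

**Corollary 1.** *Assume P ≠ NP. For each of (P1), (P2) and (P3) on unweighted graphs, the infimum of the exponents $\theta\ge0$ for which ratio $O(n^\theta)$ is achievable in polynomial time equals $\max\{0,\gamma-2\}$.*

### 4.2 The selection of $\gamma$

Consider a fixed grid of exponents in $(0,2]$, and a ground truth class $S_{gt}$ that is consistent and $\beta$-balanced for each of them. Solve (P3) for each exponent and keep the smallest Cheeger ratio. By Theorem 2, the result is within $O(\log^5n)$ of the smallest value of $h^{(\gamma)}_{S_{gt}}$ on the grid. No proxy for $S_{gt}$ is needed.

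Above $2$, a larger exponent may keep lowering the ratio of the class while no efficient algorithm can match it. In the graphs of Theorem 3, the hidden class satisfies
$$h_S^{(\gamma)}=\big(\tfrac12+o(1)\big)\big(2h_S^{(1)}\big)^\gamma.$$
At $\gamma=2$, this is the relation found in [1] for the Planted Partition.

Theorem 3 is a worst-case statement about graphs of large degree. It does not conflict with the good results reported in [1] for $\gamma>2$ on nearest-neighbor graphs.

## 5 Conclusion

For balanced or partly labeled classes, the generalized Cheeger ratio changes its computational nature at $\gamma=2$. Up to this value, reweighted minimum cuts approximate it within a polylogarithmic factor. Beyond it, the optimal loss on unweighted graphs is $n^{\gamma-2\pm o(1)}$, unless P = NP.

Two questions remain open for $1<\gamma\le2$. The first is the best polylogarithmic factor, which we have not tried to optimize. The second is the case of a class that is both very small and almost unlabeled, which Theorem 2 does not cover.

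## Appendix A: Proofs

### A.1 Proof of Lemma 1

*Part 1.* Put $\alpha=\gamma/2$. If $\alpha=1$, then $W_\alpha=W\ge0$. If $\alpha<1$, there is a constant $c_\alpha>0$ such that $L^\alpha=c_\alpha\int_0^\infty t^{\alpha-1}L(tI+L)^{-1}dt$. For $u\ne v$, this gives
$$[W_\alpha]_{uv}=c_\alpha\int_0^\infty t^\alpha\big[(tI+L)^{-1}\big]_{uv}\,dt,\qquad (tI+L)^{-1}=\sum_{k\ge0}\big((tI+D)^{-1}W\big)^k(tI+D)^{-1}.\tag{3}$$
Hence $W_\alpha\ge0$. Since $L^\alpha\mathbb 1=0$, we have $|(L^\alpha\mathbb 1_S)_u|=c_u(S)$. Therefore $C_\gamma(S)=\|L^\alpha\mathbb 1_S\|^2=Q_w(S)$.

*Part 2.* The upper bound follows from $\|L\|\le2D_{\max}$. Hölder's inequality in an eigenbasis of $L$ gives $C_2^{\gamma-1}\le C_1^{\gamma-2}C_\gamma$, which is the lower bound. On an unweighted graph, the numbers $c_u(S)$ for $w=W$ are integers. Thus $C_2=\sum_uc_u^2\ge\sum_uc_u=2C_1$.

*Part 3.* Let $b$ be the input length. For $\alpha<1$, keep in (3) only one simple path from $u$ to $v$, and only $t\in[1,2]$. This shows that $[W_\alpha]_{uv}\ge2^{-\mathrm{poly}(b)}$.

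The diagonal entries are also at least $2^{-\mathrm{poly}(b)}$. Indeed, $[D_\gamma]_{uu}\ge D_{uu}^\gamma$ for $\gamma\ge1$ by Jensen's inequality, and $[D_\gamma]_{uu}\ge D_{uu}\|L\|^{\gamma-1}$ for $\gamma<1$.

It is therefore enough to compute the powers of $L$ to polynomially many bits. This takes polynomial time by approximate diagonalization [21]. ∎

### A.2 Proof of Lemma 2

A given path from $A$ to $B$ has probability $\prod_ef_e/\prod_x\phi_x$, where $e$ ranges over its arcs and $x$ over its interior nodes. This expression is invariant under reversal. The reversed path is thus the random path of the reversed flow. So it suffices to bound the sum over tail-owned arcs by $2\ell\sum_u\tau_u\phi_u$.

For probability vectors $y$ and $y'$, write the relative entropy as
$$KL(y\|y')=\sum_b\Big(y_b\ln\frac{y_b}{y'_b}-y_b+y'_b\Big).$$
Every term is nonnegative. When $y_b>4y'_b$, the term is at least $y_b(\ln4-3/4)\ge y_b/2$. Hence $g_e\le2f_e\,KL(H_v\|H_u^+)$ for a tail-owned arc $e=(u,v)$.

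Let $\mathrm{Ent}$ denote Shannon entropy. The first identity in (2) gives, for $u\notin B$,
$$\sum_vf_{uv}\,KL(H_v\|H_u^+)=\phi_u\mathrm{Ent}(H_u^+)-\sum_vf_{uv}\mathrm{Ent}(H_v).$$
Sum over $u$. By flow conservation, and since $\mathrm{Ent}(H_v)=0$ on $A\cup B$,
$$\sum_{(u,v)\in E}f_{uv}\,KL(H_v\|H_u^+)=\sum_{u\notin B}\phi_u\big(\mathrm{Ent}(H_u^+)-\mathrm{Ent}(H_u)\big).$$
The second identity in (2) and the concavity of entropy give $\mathrm{Ent}(H_u)\ge(1-\tau_u)\mathrm{Ent}(H_u^+)$. The last sum is therefore at most $\sum_u\tau_u\phi_u\ln n$, and $\ln n\le\ell$. ∎

### A.3 Proof of Lemma 3

Each of the vectors $p^*,p^0,\dots,p^{J-1}$ has mass at most $1$ on every $E_u$. The same holds for their average $p$.

*Step 1: few landmarks remain at the last level.* Let $M_j=\sum_u\tau_u^j\phi_u$, so that $M_0\le n$. By Lemma 2, the nodes with $g^j(E_u)>16\ell\,\tau_u^j\phi_u$ contribute at most $M_j/4$ to $M_j$. The nodes of $A\cup B$ contribute $2$. All other rates are halved, so
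$$M_{j+1}\le\frac{M_j}2+\frac12\Big(\frac{M_j}4+2\Big)=\frac58M_j+1.$$
It follows that $M_J\le(5/8)^{2\ell}n+8/3\le4$.

*Step 2: assigning the cut arcs to levels.* Fix $S$ and $\eta$. For each node $u$, we construct sets $X(u)\supseteq X_0(u)\supseteq\dots\supseteq X_J(u)$ such that
$$f(X_j(u))\le\eta\,\tau_u^j\phi_u.\tag{4}$$
The differences $R_*(u)=X(u)\setminus X_0(u)$ and $R_j(u)=X_j(u)\setminus X_{j+1}(u)$ will satisfy
$$\Big(\sum_{e\in X(u)}\sqrt{f_ep_e^*}\Big)^2\ge\frac\eta2f(R_*(u)),\qquad\Big(\sum_{e\in X(u)}\sqrt{f_ep_e^j}\Big)^2\ge\frac\eta{64\ell}\,g^j(R_j(u)).\tag{5}$$

If $f(X(u))\le\eta\phi_u$, take $X_0(u)=X(u)$. Otherwise take $X_0(u)=\emptyset$. The first inequality in (5) holds in both cases, because its left side equals $f(X(u))^2/(2\phi_u)$.

Given $X_j(u)$, put $\theta=\eta\,\tau_u^{j+1}\phi_u$. If $f(X_j(u))\le\theta$, take $X_{j+1}(u)=X_j(u)$, and there is nothing to check. Otherwise, (4) shows that the rate of $u$ was halved at step $j$. Hence
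$$f(X_j(u))\le2\theta,\qquad p_e^j=\frac{\eta\,g_e^j}{32\ell\,\theta}\quad\text{for }e\in E_u.$$
Sort $X_j(u)$ by decreasing ratio $g_e^j/f_e$. Let $X_{j+1}(u)$ be the longest prefix with flow at most $\theta$, and let $r$ be the ratio of the next arc.

Every arc of $R_j(u)$ has ratio at most $r$, so $g^j(R_j(u))\le2r\theta$. The prefix together with the next arc has flow greater than $\theta$, and all its ratios are at least $r$. Thus $\sum_{e\in X(u)}\sqrt{f_eg_e^j}\ge\theta\sqrt r$. The left side of the second inequality in (5) is therefore at least $\eta r\theta/(32\ell)$, which proves that inequality.

Let $R_*$, $R_j$ and $X_J$ denote the unions over $u$, and put
$$\Sigma=f(R_*)+\sum_{j<J}g^j(R_j).$$
For each $u$, apply the triangle inequality in $\mathbb R^{J+1}$ to the vectors $\big(\sqrt{f_ep_e^*},\sqrt{f_ep_e^0},\dots,\sqrt{f_ep_e^{J-1}}\big)$, $e\in X(u)$. These vectors have norms $\sqrt{(J+1)f_ep_e}$. With (5) and $J+1\le3\ell$, we obtain
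$$\Psi(S)\ge\frac{\eta\,\Sigma}{64\ell(J+1)}\ge\frac{\eta\,\Sigma}{192\,\ell^2}.\tag{6}$$

*Step 3: selecting one cut arc on the random path.* Draw independent uniform variables $\xi_u\in[0,1]$, independently of the path. Call $u$ a landmark of level $j$ if $\xi_u\le\tau_u^j$. These landmark sets are nested. Every node is a landmark of level $0$, and the ends of the path are landmarks of every level.

Let $\mathcal S$ be the event that $S$ separates the ends of the path, and put $s=\Pr(\mathcal S)=\pi_f(\delta_S)$. On $\mathcal S$, let $\sigma_J$ be the first segment of level $J$ whose ends are separated by $S$. For $j=J-1,\dots,0$, let $\sigma_j$ be the first segment of level $j$ inside $\sigma_{j+1}$ whose ends are separated by $S$.

The segment $\sigma_0$ is a single cut arc $e^*$, and it lies in every $\sigma_j$. On $\mathcal S$, one of the following cases occurs.

- (a) $e^*\in R_*$.
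- (b) For some $j$, $e^*\in R_j$ and its traversal is informative at level $j$.
- (c) $e^*\in X_J$.
- (d) For some $j$, $e^*\in R_j$ and its traversal is not informative at level $j$.

By a union bound over arcs, cases (a) and (b) have total probability at most $\Sigma$. By (4) and Step 1, case (c) has probability at most $f(X_J)\le4\eta$.

*Step 4: bounding case (d).* Fix $j<J$. Let $\mathcal F_j$ record the sequence of landmarks of level $j$ on the path, together with their values $\xi_u$. It determines the landmarks of all higher levels on the path. It therefore determines the event $\mathcal S$ and, on that event, the ends $a,b$ of $\sigma_j$.

The joint law of the path and its landmarks factors over the segments. So, given $\mathcal F_j$, the probability that $\sigma_j$ is a particular path from $a$ to $b$ is proportional to
$$\prod_{e\text{ on the path}}f_e\prod_{x\text{ interior}}\frac{1-\tau^j_x}{\phi_x}.\tag{7}$$
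By (2), with the rates $\tau^j$, this is the law of a Markov chain that moves from $u\ne b$ to $v$ with probability
$$\frac{f_{uv}}{\phi_u}\cdot\frac{H_v(b)}{H_u^+(b)}.$$
Consider a tail-owned arc $e\in E_u$. By Definition 2, the conditional probability that $\sigma_j$ contains a non-informative traversal of $e$ is at most
$$4\,\frac{f_e}{\phi_u}\Pr(u\in\sigma_j\mid\mathcal F_j).$$
Since (7) is invariant under reversal, the same bound holds for head-owned arcs. Sum over $R_j(u)\subseteq X_j(u)$ and over $u$, using (4). Level $j$ contributes to case (d) at most
$$4\eta\;\mathbb E\Big[\mathbb 1_{\mathcal S}\sum_{u\in\sigma_j}\tau_u^j\Big].\tag{8}$$

Let $Z$ be the largest sum of $\tau^j$ over a run of consecutive nodes of the path that contains no landmark of level $j$. Condition on the path and fix $x>0$. From each starting position, take the shortest run with sum at least $x$, if there is one. It contains no landmark with probability at most $e^{-x}$. Hence $\Pr(Z\ge x)\le ne^{-x}$, and
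$$\mathbb E(Z-2\ell)_+\le ne^{-2\ell}\le3^{-\ell}.$$
The sum inside (8) is at most $2+Z\le3\ell+(Z-2\ell)_+$, since $\ell\ge2$. So (8) is at most $4\eta(3\ell s+3^{-\ell})$. Summing over the $2\ell$ levels bounds the probability of case (d) by
$$24\eta\ell^2s+4\eta\le s/2+4\eta.$$

Altogether, $s\le\Sigma+8\eta+s/2$, that is, $s\le16\eta+2\Sigma$. Inequality (6) completes the proof. ∎

### A.4 Proof of Theorem 1

Every row of $\tilde P^t$ has sum at most $1$, and $\tilde P^t_{uv}\ge\max\{P^t_{uv}/2,\,1/(2n)\}$ for $u\ne v$. By induction, every row of $q^t$ has sum at most $1$, and $q^t_{uv}\ge1/(2n)$.

The rounding in step 4 keeps the bit length of $q^t$ at $O(t\log n)$. Each round consists of one maximum flow and $O(\ell)$ triangular linear systems (2). The running time is therefore polynomial.

By (1) and the max-flow min-cut theorem,
$$F_t\ge Q(S_t)\ge Q(\hat S)>0.\tag{9}$$

Fix $u\ne v$. Put $\varepsilon=1/(2n)$ and $r_t=\tilde P^t_{uv}/q^t_{uv}$, so that $\varepsilon r_t\le1$. Then
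$$\ln\frac{q^{t+1}_{uv}}{q^t_{uv}}=\ln(1-\varepsilon+\varepsilon r_t)\ge\ln(1-\varepsilon)+\ln(1+\varepsilon r_t)\ge-2\varepsilon+\frac{\varepsilon r_t}2.$$
The left sides sum to at most $\ln n\le\ell$. Hence $\sum_tr_t\le4T+4n\ell=5T$, and so
$$\frac1T\sum_t\frac{P^t_{uv}}{q^t_{uv}}\le10.\tag{10}$$

If an arc $e$ joins $u$ and $v$ and is owned by $u$, its capacity constraint reads $F_tf^t_e\le2w_{uv}^2/q^t_{uv}$. Let $\Psi_t$ be the function of Lemma 3 in round $t$. By the Cauchy–Schwarz inequality and (9),
$$\Psi_t(S)\le\frac2{F_t}\sum_u\bigg(\sum_{v\ne u}w_{uv}\delta_S(u,v)\sqrt{\frac{P^t_{uv}}{q^t_{uv}}}\bigg)^2\le\frac2{Q(\hat S)}\sum_uc_u(S)\sum_{v\ne u}w_{uv}\delta_S(u,v)\frac{P^t_{uv}}{q^t_{uv}}.$$
By (10), the average of $\Psi_t(S)$ over $t$ is at most $20\,Q(S)/Q(\hat S)$. Averaging Lemma 3 over the rounds gives
$$s\le16\eta+\frac{7680\,\ell^2}\eta\cdot\frac{Q(S)}{Q(\hat S)}.$$
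Choose $\eta=\min\{s/32,\,1/(48\ell^2)\}$. Then $Q(\hat S)\le15360\,\ell^2Q(S)/(\eta s)$. The claim follows because $15360\cdot48<10^6$. ∎

### A.5 Proof of Lemma 4

Start with $\mathcal K_1=\mathcal K$. While $\mathcal K_t$ is nonempty, let $d_t$ be its point of least Euclidean norm. Convex quadratic programming finds this point exactly in polynomial time [22]. Run Algorithm 2 on $(A_{d_t},B_{d_t})$ to obtain $(\hat S_t,\pi_t)$, and set
$$\mathcal K_{t+1}=\{d\in\mathcal K_t:\pi_t(d)\le\Delta/2\}.$$
The distribution $\pi_t$ depends only on $w$ and two subsets of $V$. Its bit length is thus bounded by a polynomial that does not depend on $t$.

We have $\pi_t(d_t)\ge\Delta$ and $\pi_t(d_{t+1})\le\Delta/2$. So $d_t$ and $d_{t+1}$ differ by at least $\Delta/2$ in some coordinate. Since $d_{t+1}\in\mathcal K_t$ and $d_t$ has least norm in this convex set,
$$\|d_{t+1}\|^2\ge\|d_t\|^2+\|d_{t+1}-d_t\|^2\ge\|d_t\|^2+\Delta^2/4.$$
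All squared norms are at most $n^2$. The polytope therefore becomes empty after at most $4n^2/\Delta^2+1$ rounds.

Return the pair $(d_t,\hat S_t)$ with the smallest $Q(\hat S_t)$. If $\delta_S\in\mathcal K$, then $\delta_S$ was removed in some round $t$, which means that $\pi_t(\delta_S)>\Delta/2$. Theorem 1, applied to that round, gives the bound. ∎

### A.6 Proof of Theorem 2

If $\gamma\le2$, let $w$ be a symmetric rational matrix within a factor $2$ of $W_{\gamma/2}$ in every entry. If $\gamma>2$, let $w=W$. By Lemma 1, an inequality $Q(\hat S)\le\rho\,Q(S)$ implies

- $C_\gamma(\hat S)\le O(\rho)\,C_\gamma(S)$ in the first case;
- $C_\gamma(\hat S)\le\rho\,(2D_{\max})^{\gamma-2}C_\gamma(S)$ in the second.

It remains to control $Q$ and the volumes. Compute a rational probability vector $\tilde\nu$ with $0.99\,\nu\le\tilde\nu\le1.01\,\nu$. All pseudometrics below take values in $[0,1]$.

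*Task (P1).* Apply Theorem 1 with $s=1$.

*Task (P2).* Fix $a\in A$. Let $\mathcal K$ consist of the pseudometrics that vanish on $A\times A$ and satisfy $\sum_v\tilde\nu_vd(a,v)\ge0.49$. It contains $\delta_S$ for every admissible $S$.

Take $\Delta=1/4$, $A_d=A$ and $B_d=\{v:d(a,v)\ge1/4\}$. Then $\tilde\nu(B_d)\ge0.24$, so $\nu(B_d)\ge1/5$. Lemma 4 returns $\hat S\supseteq A$ with $Q(\hat S)=O(\ell^4)\,Q(S)$. Moreover,
$$\min\{\nu(\hat S),\nu(\hat S^c)\}\ge\min\{\nu(A),1/5\}\ge\tfrac25\beta\,\nu(S).$$
This gives the stated ratio.

*Task (P3).* Put $b=0.99\beta$. Let $\mathcal K$ consist of the pseudometrics such that

- $d=0$ on $A\times A$ and on $B\times B$, and $d=1$ on $A\times B$;
- $\sum_v\tilde\nu_vd(u,v)\ge b$ for every node $u$.

It contains $\delta_S$ for every admissible $S$. We construct $A_d$ and $B_d$ by region growing. Set
$$\mu_v=\tilde\nu_v+\frac1n,\qquad\varepsilon=\frac b8,\qquad R=\Big\lceil\frac{\ell+2}\varepsilon\Big\rceil,\qquad\Delta=\frac b{4R}.$$

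Start with $U=V$. While $U\ne\emptyset$, choose a center $z\in U$ and let $N_i=\{v\in U:d(z,v)\le i\Delta\}$. Since $(1+\varepsilon)^R>2n$ and $\mu(V)=2$, some $i<R$ satisfies $\mu(N_{i+1})\le(1+\varepsilon)\mu(N_i)$. Call $N_i$ a *core*, and remove $N_{i+1}$ from $U$.

Choose the first center in $A$ and the next in $B$, skipping either set if it is empty. This is possible because $d=1$ on $A\times B$. Each nonempty label set then lies inside one core, and these cores are distinct.

Distinct cores are at distance more than $\Delta$. The nodes outside all cores have $\tilde\nu$-mass at most $2\varepsilon=b/4$. Each core lies within distance $b/4$ of its center, so the last constraint of $\mathcal K$ shows that its complement has mass at least $3b/4$. The other cores therefore have total mass at least $b/2$.

We now split the cores into two groups, each of mass at least $b/4$. If some core has mass at least $b/4$, it forms the first group. Otherwise, add cores to the first group until its mass lies in $[b/4,b/2]$. The remaining cores then have mass at least $1-3b/4\ge b/4$.

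If the cores of $A$ and $B$ lie in the same group, move the lighter of the two to the other group. Both groups still have mass at least $b/8$. Name their unions $A_d$ and $B_d$, so that $A\subseteq A_d$ and $B\subseteq B_d$.

Since $1/\Delta=O(\ell)$, Lemma 4 returns a consistent $\hat S$ with $Q(\hat S)=O(\ell^5)\,Q(S)$. Each of its sides has $\nu$-mass at least $b/(8\cdot1.01)\ge\beta/9$. Passing to Cheeger ratios costs a further factor of at most $9/(2\beta)$. ∎

### A.7 Proof of Theorem 3

We reduce from positive one-in-three satisfiability, which is NP-complete [23, problem LO4]. An instance consists of $r$ Boolean variables and a list of triples of distinct variables. It asks for an assignment that makes exactly one variable true in each triple. By adding unused variables, we may assume that $r$ is large in terms of $\beta$ and $\gamma$.

*Step 1: a homogeneous system.* Introduce $4r$ unknowns in $\{0,1\}$, named $y_i,\bar y_i,t_i,o_i$ for $1\le i\le r$. Impose
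$$o_i=0,\qquad t_i=t_1,\qquad y_i+\bar y_i=t_1\qquad(1\le i\le r),$$
and $y_i+y_{i'}+y_{i''}=t_1$ for each triple $\{i,i',i''\}$.

If $t_1=0$, every unknown vanishes. The nonzero solutions therefore correspond to the satisfying assignments, and each has exactly $2r$ ones.

Rename the unknowns $x_1,\dots,x_{4r}$ and list every equation with both signs. The system becomes
$$\sum_{j=1}^{4r}\varepsilon_{aj}x_j=0\quad(1\le a\le m),\qquad\text{where }\varepsilon_{aj}\in\{-1,0,1\}\text{ and }\sum_a\varepsilon_{aj}=0.$$

*Step 2: the graph.* Put $N=4r+1$ and $\Lambda=4N^3m$. Let $k$ be a positive multiple of $\Lambda$, let $\omega$ be a positive integer, and set $K=\omega k$.

The graph has $n=Nk$ nodes, divided into blocks $V_0,\dots,V_{4r}$ of size $k$. Each block is a clique with edge weight $\omega$. The block $V_0$ is further divided into $m$ groups of size $k/m$. The edges between blocks have weight $1$ and are placed as follows.

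- For distinct $i,j\ge1$, the blocks $V_i$ and $V_j$ are joined by a perfect matching.
- For $j\ge1$, every node of $V_j$ has exactly one neighbor in $V_0$, and every node of group $a$ has $1+\varepsilon_{aj}$ neighbors in $V_j$. This is possible because $\sum_a(1+\varepsilon_{aj})k/m=k$.

The graph is connected, and it is simple and unweighted when $\omega=1$.

Let $\Pi$ be the orthogonal projection onto the vectors that have mean zero on every block. Then $L=K\Pi+L'$, where $L'$ is the Laplacian of the edges between blocks. Each node has at most $2N$ such edges, so $0\preceq L'\preceq4NI$.

Suppose that $S$ is a union of blocks not containing $V_0$. Let $x_j$ indicate whether $V_j\subseteq S$, and put $|x|=\sum_jx_j$. Then
$$(L\mathbb 1_S)_u=\begin{cases}Nx_i-|x|&\text{if }u\in V_i,\ i\ge1,\\[2pt]-|x|-\sum_j\varepsilon_{aj}x_j&\text{if }u\text{ lies in group }a.\end{cases}\tag{11}$$

*Step 3: a solution gives a cheap set.* Let $x$ be a nonzero solution and $S_x$ the corresponding union of blocks. By (11), the vector $\mathbb 1_{S_x}-\frac{2r}N\mathbb 1$ is an eigenvector of $L$ with eigenvalue $N$. Hence
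$$C_\gamma(S_x)=N^\gamma\,\Big\|\mathbb 1_{S_x}-\frac{2r}N\mathbb 1\Big\|^2\le N^{\gamma+1}k\le\Lambda^\gamma k.\tag{12}$$

Jensen's inequality and the bound $\|L\|\le K+4N$ give
$$(K-\omega)^\gamma\le[D_\gamma]_{uu}\le(K+4N)^\gamma.$$
Since $k\ge4N^3$, all generalized degrees agree up to a factor $1+O(N^{-2})$. Thus
$$\nu(S_x)=\tfrac12\big(1-\tfrac1N\big)\big(1+O(N^{-2})\big)\in[\beta,\tfrac12].$$

Let $A$ be the union of the blocks of the unknowns $t_i$. It holds half of the nodes of $S_x$, so $\nu(A)\ge\beta\nu(S_x)$. For (P1) and (P3), let $B$ be the union of $V_0$ and the blocks of the unknowns $o_i$. These labels do not depend on $x$, and $S_x$ is an admissible comparison set in all three tasks.

*Step 4: every other set is expensive.* Let $S$ be a nonempty proper subset such that neither $S$ nor $S^c$ equals $S_x$ for a nonzero solution $x$. We claim that
$$C_\gamma(S)\ge k\,K^{\gamma-2}\Lambda^{-\gamma}.\tag{13}$$

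First suppose that $S$ splits a block. Then $\lambda=\|\Pi\mathbb 1_S\|^2\ge(k-1)/k\ge1/2$. There are at most $N^2k$ edges between blocks, so
$$C_1(S)\le K\lambda+N^2k\le3N^2K\lambda.$$
Deleting these edges can only decrease each $c_u(S)$ for $w=W$. Hence $C_2(S)\ge\|K\Pi\mathbb 1_S\|^2=K^2\lambda$. Part 2 of Lemma 1 now gives
$$C_\gamma(S)\ge\frac{K^2}2\Big(\frac K{3N^2}\Big)^{\gamma-2},$$
which implies (13).

Now suppose that $S$ is a union of blocks. Complementation preserves $C_\gamma$, so we may assume that $S$ avoids $V_0$. Its vector $x$ is nonzero and must violate some equation $a$.

Put $z=L\mathbb 1_S$. By (11), the mean of $z$ on $V_0$ is $-|x|$, and on group $a$ the vector $z$ differs from this mean by at least $1$. Also, $|z_u|\le2N$ for every $u$. Therefore
$$\|\Pi z\|^2\ge k/m,\qquad\|z\|^2\le4N^3k.$$

Put $\alpha=\gamma-2>0$, so that $C_\gamma(S)=z^TL^\alpha z$. If $\alpha\le1$, the map $t\mapsto t^\alpha$ is operator monotone on positive semidefinite matrices [24, Chapter V]. From $L\succeq K\Pi$ we get $L^\alpha\succeq K^\alpha\Pi$, and so $C_\gamma(S)\ge K^\alpha k/m$. If $\alpha>1$, Jensen's inequality gives
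$$C_\gamma(S)\ge\frac{(z^TLz)^\alpha}{\|z\|^{2(\alpha-1)}}\ge\frac{(Kk/m)^\alpha}{(4N^3k)^{\alpha-1}}\ge kK^\alpha\Lambda^{-\alpha}.$$
This proves (13) in all cases.

*Step 5: the gap.* Suppose that the formula is satisfiable. Run an algorithm of ratio $\rho$ for one of the three tasks, or for the unconstrained minimum of $h^{(\gamma)}$. By (12) and the balance of $S_x$, its output satisfies $C_\gamma(\hat S)\le\rho\Lambda^\gamma k/\beta$. If
$$\rho<\beta\,K^{\gamma-2}\Lambda^{-2\gamma},\tag{14}$$
then (13) forces $\hat S$ or its complement to encode a satisfying assignment. This can be checked directly. Running the algorithm for its polynomial time bound therefore decides satisfiability.

For unweighted graphs, take $\omega=1$ and $k=\Lambda^c$, with a fixed integer $c\ge4\gamma/\epsilon$. Then
$$n^{\gamma-2-\epsilon}\le\Lambda^\gamma k^{\gamma-2-\epsilon}\le K^{\gamma-2}\Lambda^{-3\gamma}.$$
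Since $r$ is large, (14) holds for $\rho=n^{\gamma-2-\epsilon}$.

For weighted graphs, take $k=\Lambda$ and $\omega=2^{cn}$, with a fixed integer $c\ge2/(\gamma-2)$. Then $K^{\gamma-2}\ge4^n$ and $\Lambda\le n$, so (14) holds for $\rho=2^n$.

Both constructions have polynomial size. ∎
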